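# Kullback-Leibler Constrained Estimation from Sample Moments of Finite Precision

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* supplementary sample moments, convolution theorem, entropy of sums, Diophantine approximation.

## ABSTRACT

A sample of size $n$ from $P_0$ is observed, together with the mean of an $\mathbb R^b$-valued function over a second, unobserved sample of comparable size $m$. The mean is reported with a random error of order $m^{-\gamma}$, $\gamma>1/2$. We ask whether its digits beyond the standard error help in estimating $P_0$. We show that the Kullback-Leibler constrained estimator, which makes no use of them, is efficient for all laws satisfying its usual moment conditions if and only if $\gamma<1+1/(2b)$. More generally, the report is worth at most $\max\{b,\lfloor b(2\gamma-1)\rfloor\}$ sample moments to a regular estimator, and this number is exact for every $\gamma$. The information bounds require only a finite, nonsingular covariance matrix.

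## §1 Introduction.

Sheehy (1988) studied the "supplementary sample moments problem". Let $X_1,\dots,X_n,Y_1,\dots,Y_m\in\mathbb R^d$ be i.i.d. $P_0$, where $m=m(n)$ and $n/m\to\lambda\in(0,\infty)$. Let $T:\mathbb R^d\to\mathbb R^b$ be Borel. The statistician sees the $X_i$ and the mean $\bar T_m=m^{-1}\sum T(Y_i)$, and estimates $P_0$ uniformly over a class of sets $\mathcal C$. Sheehy's estimator is the Kullback-Leibler projection of the empirical measure $\mathbb P_n$ of the $X_i$ onto the laws under which $T$ has the pooled mean. She proved it efficient when $T$ has a bounded density. Some such hypothesis is needed.

**Example: Three Points.** Let $T$ take the values $0,1,\sqrt2$. Then $\bar T_m$ determines how often each value occurred in the second sample. The two samples can be pooled, and Sheehy's estimator is inefficient.

The extra information here lies in digits of $\bar T_m$ far beyond its standard error, and a published mean has finitely many digits. This suggests our question: *how precisely must a sample mean be reported before it can be worth more than a sample mean, and how much more is it then worth?*

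We model the report as

$$R_n=\bar T_m+m^{-\gamma}\xi,\qquad \gamma>1/2,$$

where $\xi$ is independent of both samples and has an arbitrary fixed Lebesgue density. This covers noise added for privacy. When $\xi$ is uniform on a unit cube, it is rounding to a randomly placed grid of mesh $m^{-\gamma}$. Let $Q_n(a)$ minimize $\int\log(dQ/d\mathbb P_n)\,dQ$ subject to $\int T\,dQ=a$. Sheehy's estimator becomes

$$\hat Q_n=Q_n\Big(\frac{n\int T\,d\mathbb P_n+mR_n}{n+m}\Big).$$

The critical exponent turns out to be $1+1/(2b)$. Thus a scalar mean may be given to almost three times as many decimals as its standard error justifies, and no regular estimator can profit from them, whether the law is smooth, discrete or singular. At this exponent, and after each further increase of $1/(2b)$, the possible worth of the report grows by exactly one moment.

Estimation with external summaries has been much studied; see Imbens and Lancaster (1994) and Zhang et al. (2020). The most general convolution theorem we know is that of Hu et al. (2022). It allows general models and summaries, but it imposes conditions on the density of the summary and treats asymptotically linear estimators that depend smoothly on it. Such estimators cannot read the trailing digits. Le Cam and Yang (1988) give abstract conditions under which local asymptotic normality survives a reduction of the data, and Clarke and Ghosh (1995) study the parametric posterior given a mean. De, Long and Servedio (2018) find Diophantine effects in the different problem of learning the law of a sum from copies of it.

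Local limit theorems for smoothed sums (Stone, 1965; Bobkov and Marsiglietti, 2019) concern the precision $\gamma=1$. For $\gamma>1$, Proposition 1 below shows that the expected local approximation can fail at infinitely many sample sizes. Our argument therefore compares different sample sizes with one another.

In section 2 we bound the information in $R_n$. In section 3 we deduce the convolution theorem and the criterion for efficiency of $\hat Q_n$. Section 4 shows that the bounds are exact. The proofs are in section 5, and three technical lemmas are in section 6.

## §2 The Information in the Report.

### §2.1 Introduction.

We assume throughout that

$$E_{P_0}|T|^2<\infty\quad\text{and}\quad \Sigma=\operatorname{Var}_{P_0}T\ \text{ is nonsingular.}$$

Let $L_2^0$ be the space of mean-zero functions in $L_2(P_0)$, and let $\mathcal L$ be the span of the coordinates of $T-E_{P_0}T$. For $h\in L_2^0$ write

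$$\mathbb X_nh=n^{-1/2}\sum_{i\le n}h(X_i),\qquad \mathbb G_kh=k^{-1/2}\sum_{i\le k}h(Y_i).$$

For each $h\in L_2^0$ fix laws $P_{n,h}$, with $P_{n,0}=P_0$, such that

$$\int\big[\sqrt n\,(dP_{n,h}^{1/2}-dP_0^{1/2})-\tfrac12h\,dP_0^{1/2}\big]^2\to0 .$$

It is standard that $\sqrt n(P_{n,h}-P_0)(C)\to\langle 1_C,h\rangle$ uniformly over Borel sets $C$, and that

$$\log\frac{dP_{n,h}^m}{dP_0^m}(Y_1,\dots,Y_m)=\lambda^{-1/2}\mathbb G_mh-\frac{\|h\|^2}{2\lambda}+o_P(1).\tag{1}$$

Let $\mu_{n,h}$ be the law of $R_n$ when the $Y_i$ are i.i.d. $P_{n,h}$.

**Definition 1.** Let $\mathcal H$ be a finite-dimensional subspace with $\mathcal L\subset\mathcal H\subset L_2^0$, and let $\Pi_{\mathcal H}$ be the orthogonal projection onto it. We say that $\mathcal H$ *accounts for the report* along an infinite set $\mathcal N$ of integers if, for every $h\in L_2^0$,

$$\|\mu_{n,h}-\mu_{n,\Pi_{\mathcal H}h}\|_{TV}\to0\qquad\text{as }n\to\infty\text{ in }\mathcal N .$$

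In words, no test based on $R_n$ can separate two local alternatives whose scores have the same projection on $\mathcal H$.

The lower and upper *logarithmic densities* of $\mathcal N$ are the lower and upper limits of $(\log x)^{-1}\sum_{n\in\mathcal N,\,n\le x}1/n$. We write

$$\beta=\max(\gamma-1,0).$$

Here is the heuristic behind the results. The mean varies over a cube of side $m^{-1/2}$ and is resolved to $m^{-\gamma}$, so the report holds about $b(\gamma-\frac12)\log m$ nats. A moment that can be read at one sample size need cost only a bounded number of nats. We shall show, however, that a moment readable at *every* sample size costs $\frac12\log m$ nats. So there is room for $b(2\gamma-1)$ of them.

### §2.2 Statements of Results.

**Theorem 1.**

(i) *If $\gamma<1+1/(2b)$, then $\mathcal L$ accounts for the report along a set of lower logarithmic density at least $1-2b\beta>0$.*

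(ii) *For every $\gamma$, some space $\mathcal H$ with $\dim\mathcal H\le b+\lfloor 2b\beta\rfloor$ accounts for the report along an infinite set.*

The exceptional sample sizes cannot be removed. For $b=1$, the next result also shows that the density in (i) is correct to first order as $\beta\downarrow0$.

**Proposition 1.** *Let $b=1$, $\gamma>1$ and $T(x)=x$. Let $P_0$ have support $\{0,1,\alpha\}$, where $\alpha=\sum_{j\ge1}2^{-j!}$. Then any set along which $\mathcal L$ accounts for the report has lower logarithmic density at most $1/(1+2\beta)$.*

## §3 A Convolution Theorem for Estimators of $P_0$.

### §3.1 Definitions.

Let $\mathcal C$ be a class of Borel sets, and regard measures as elements of $\ell^\infty(\mathcal C)$. An estimator $\nu_n$ is an $\ell^\infty(\mathcal C)$-valued function of $X_1,\dots,X_n$, $R_n$ and possibly an independent randomization. Weak convergence is as in van der Vaart and Wellner (1996).

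**Definition 2.** The sequence $\nu_n$ is *regular*, with limit $\mathbb Z$, if $\mathbb Z$ is tight and $\sqrt n(\nu_n-P_{n,h})\Rightarrow\mathbb Z$ under $P_{n,h}$ for all $h$ in some dense linear subspace of $L_2^0$. A regular sequence is *efficient* if its limit law is a convolution factor of the limit law of every regular sequence.

Put $f_C=1_C-P_0(C)$ and

$$\Gamma_{\mathcal H}(C,D)=\langle f_C,f_D\rangle-\frac1{1+\lambda}\langle\Pi_{\mathcal H}f_C,\Pi_{\mathcal H}f_D\rangle .$$

Then $\Gamma_{\mathcal L}$ is the limiting covariance of Sheehy's estimator, and $\Gamma_{\mathcal H}$ is the same expression with $T$ replaced by a basis of $\mathcal H$.

### §3.2 Statements of Results.

**Theorem 2.** *There is a space $\mathcal H\supset\mathcal L$, not depending on $\mathcal C$, with*

$$\dim\mathcal H\le b+\lfloor2b\beta\rfloor=\max\{b,\lfloor b(2\gamma-1)\rfloor\},$$

*such that the limit of every regular estimator sequence satisfies*

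$$\mathbb Z\overset d=\mathbb Z_{\mathcal H}+\mathbb W.\tag{2}$$

*Here $\mathbb Z_{\mathcal H}$ is a tight mean-zero Gaussian process with covariance $\Gamma_{\mathcal H}$, and $\mathbb W$ is tight and independent of it. In particular, if $\gamma<1+1/(2b)$ then $\mathcal H=\mathcal L$.*

**Corollary 1.** *Fix $b$, $\gamma>1/2$ and the density of $\xi$. The following are equivalent.*

(a) *$\hat Q_n$ is efficient whenever $\Sigma$ is nonsingular, $E_{P_0}e^{\theta'T}<\infty$ for $\theta$ near $0$, and $\mathcal C$ is a pointwise separable VC class.*

(b) *$\gamma<1+1/(2b)$.*

**Remark.** Theorem 2 and the implication (b)$\Rightarrow$(a) also hold for deterministic rounding to the grid $m^{-\gamma}(\mathbb Z^b+u)$, for almost every $u\in[0,1)^b$. The null set may depend on $P_0$.

To see this, take $\xi$ uniform on $[-\frac12,\frac12]^b$. Then $m^\gamma R_n$ modulo $\mathbb Z^b$ is uniform and independent of the $Y_i$. Given that it equals $u$, the report is $\bar T_m$ rounded to that grid. So the distance in Definition 1 is the average over $u$ of the corresponding distances for the fixed grids. Along a subsequence, these tend to zero for almost every $u$ and a countable dense set of $h$. They then do so for all $h$, since $\limsup\|P_{n,h}^m-P_{n,g}^m\|_{TV}\le\lambda^{-1/2}\|h-g\|$. The proofs in §5.2 use nothing else about the report, apart from $R_n-\bar T_m=o_P(n^{-1/2})$.

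## §4 Exactness of the Bounds.

A real $b\times r$ matrix $A$ is *badly approximable* if, for some $c>0$,

$$\operatorname{dist}(Av,\mathbb Z^b)\ge c|v|^{-r/b}\qquad\text{for all }v\in\mathbb Z^r\setminus\{0\}.\tag{3}$$

Such matrices exist for all $b,r\ge1$ (Schmidt, 1969). For $b=r=1$ one can take $A=\sqrt2$.

**Theorem 3.** *Let $A$ be badly approximable, with columns $\alpha_1,\dots,\alpha_r$. Let $T(x)=x$ on $\mathbb R^b$, and let $P_0$ have support $\{0,e_1,\dots,e_b,\alpha_1,\dots,\alpha_r\}$, where the $e_i$ are the unit vectors. Let $\mathcal C$ consist of the singletons of the support, and put $\gamma_r=1+r/(2b)$.*

(i) *If $\gamma<\gamma_r$, then $\mathcal L$ accounts for the report along all the integers.*

(ii) *If $\gamma>\gamma_r$, then the empirical measure of $Y_1,\dots,Y_m$ can be recovered exactly from the data, with probability tending to one.*

(iii) *If $\gamma\ge\gamma_r$, then for every $\mathcal H\supset\mathcal L$ with $\dim\mathcal H<b+r$ some regular estimator sequence violates* (2).

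For these laws the report passes abruptly from being worth only the mean to being worth the whole second sample. Taking $r=\lfloor2b\beta\rfloor$, when this is positive, shows that the dimension in Theorem 2 cannot be lowered.

Above $\gamma_r$, the estimator that beats $\hat Q_n$ is simply the pooled empirical measure. The estimator we use at $\gamma=\gamma_r$ is artificial, and serves only to settle the endpoint.

## §5 Proofs.

### §5.1 Proofs of Results in Section 2.

In proving Theorem 1 we may assume $E_{P_0}T=0$. Let $Z,Z_1,Z_2,\dots$ be independent standard normal vectors in $\mathbb R^b$, independent of everything else. Define

$$S_k=\sum_{i\le k}T(Y_i),\qquad S_k^\sigma=S_k+\sigma\sum_{i\le k}Z_i,\qquad \varepsilon(h;k,\sigma)=\big\|E[\mathbb G_kh\mid S_k^\sigma]\big\|_2 .$$

As a function of $h$, $\varepsilon^2$ is a nonnegative quadratic form bounded by $\|h\|^2$. For an integer $q\ge1$ put

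$$\sigma_{n,q}=q^{-1}m^{-\beta-1/2},\qquad \varepsilon_{n,q}(h)=\varepsilon\big(h;\lceil m/q\rceil,\sigma_{n,q}\big).$$

By Lemma 1(b) of section 6, $\varepsilon_{n,q}(h)$ is nondecreasing in $q$. We first show that these conditional means control total variation.

**Proposition 2.** *Let $g,h\in L_2^0$ be orthogonal. If $q_n\to\infty$ and $\varepsilon_{n,q_n}(h)\to0$ along $\mathcal N$, then $\|\mu_{n,g+h}-\mu_{n,g}\|_{TV}\to0$ along $\mathcal N$.*

**Proof.** Write $\sigma=\sigma_{n,q_n}$. The variable $S_m^\sigma/m+m^{-\gamma}\xi$ has the law of $\bar T_m+m^{-\gamma}(\xi+\delta_nZ)$, where $\delta_n\le1/q_n$. Since $\xi$ has a density, the law of $\xi+\delta_nZ$ tends to that of $\xi$ in total variation. It is therefore enough to compare the laws of $S_m^\sigma$ under the two alternatives.

Let $f_n$ be real Borel functions with $|f_n|\le1$. Every subsequence has a further subsequence along which, under $P_0$,

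$$(f_n(S_m^\sigma),\mathbb G_mg,\mathbb G_mh)\Rightarrow(F,N_g,N_h).$$

Apply Lemma 2 to $tg$ and $th$, with $t$ real and $k=\lceil m/q_n\rceil$. This gives

$$E\,Fe^{z(N_g+N_h)}=e^{z^2\|h\|^2/2}\,E\,Fe^{zN_g}$$

for $z=it$. Both sides are entire in $z$, so the identity holds at $z=\lambda^{-1/2}$. By (1) and Le Cam's third lemma, it then says that the expectations of $f_n(S_m^\sigma)$ under $P_{n,g+h}$ and $P_{n,g}$ have the same limit. The $f_n$ were arbitrary. $\square$

Choose finite-dimensional spaces $\mathcal E_1\subset\mathcal E_2\subset\cdots$ whose union is dense in $\mathcal L^\perp$. Let $\mathcal B(p,q)$ be the set of $n$ for which $\mathcal E_q$ has a $p$-dimensional subspace on which $\varepsilon_{n,q}(h)\ge\|h\|/q$. These are the sample sizes at which $p$ extra directions are at least faintly visible. The following estimate is the main step.

**Proposition 3.** *For all $p,q\ge1$, the upper logarithmic density of $\mathcal B(p,q)$ is at most $2b\beta/p$.*

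The argument was suggested by Nesterenko's (1985) linear independence criterion, in which small integer linear forms at every scale force a lower bound on a dimension. Summing entropy increments over scales is a familiar device in fractal geometry; see Hochman (2014).

We write $H$ for differential entropy and $I$ for mutual information. We use the following standard facts (Cover and Thomas, 2006; Posner, 1975, for semicontinuity).

* **(E1)** $I$ does not increase when either argument is replaced by a function of it. It is lower semicontinuous under weak convergence of the joint law.
* **(E2)** If $U\in\mathbb R^s$ has finite entropy, then $I(U;\hat U)\ge H(U)-\frac s2\log\big(2\pi e\,E|U-\hat U|^2/s\big)$.
* **(E3)** Adding an independent vector does not decrease $H$. If $S$ is square integrable and independent of $Z$, then $H(S+\zeta Z)-b\log\zeta=I(S;S+\zeta Z)+H(Z)$ is nonincreasing in $\zeta$.

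**Proof of Proposition 3.** Write $\mathcal B=\mathcal B(p,q)$ and fix $M\ge2$. For large real $x$ put

$$n=\lfloor x\rfloor,\qquad k(x)=\lfloor a_1x\rfloor,\qquad\zeta(x)=a_2x^{-\beta}.$$

Choose first $a_1>0$ and then $a_2>0$ so small that, for all large $x$,

$$\frac{k(x)}{\lceil m/q\rceil}\le\frac1{2M},\qquad \frac{\zeta(x)^2}{k(x)\,\sigma_{n,q}^2}\le\frac1{2M}.\tag{4}$$

This is possible because $m/x\to1/\lambda$. Abbreviate $k=k(x)$, $l=k(x/M)$ and $\zeta=\zeta(x)$, and set

$$J(x)=H(S_k+\zeta Z)-H(S_l+\zeta Z)=I\big((Y_i)_{l<i\le k}\,;\,S_k+\zeta Z\big).$$

We claim that there is a constant $K$, *not depending on $M$*, such that for all large $x$

$$J(x)\ge\tfrac12\big(b+p\,1_{\mathcal B}(n)\big)\log M-K.\tag{5}$$

*Step 1: faintly visible directions give accurately readable ones.* Let $n\in\mathcal B$, and write $k_1=\lceil m/q\rceil$ and $\sigma=\sigma_{n,q}$. In the subspace from the definition of $\mathcal B$, choose an orthonormal basis $h_1,\dots,h_p$ that diagonalizes $\varepsilon_{n,q}^2$. Put

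$$s_j=\varepsilon_{n,q}(h_j)\in[1/q,1],\qquad \Psi_j=s_j^{-1}E[\mathbb G_{k_1}h_j\mid S_{k_1}^\sigma].$$

Apply Lemma 1(c) to $\Psi_j$, with $k_1$ in place of $m$ and $\rho=\zeta/(\sigma\sqrt k)$. By (4), it gives $g_j\in L_2^0$ and a function $F_j$ of $S_k+\zeta Z$ such that

$$\|g_j\|\le1,\qquad\langle g_j,h_i\rangle=s_j\delta_{ij},\qquad E(F_j-\mathbb G_kg_j)^2\le1/M .$$

Hence $g_j=u_j'T+s_jh_j+w_j$, where $u_j$ is bounded, $\|w_j\|\le1$, and $w_j$ is orthogonal to $\mathcal L$ and to $h_1,\dots,h_p$. Define two vectors in $\mathbb R^{b+p}$:

$$U=k^{-1/2}\sum_{l<i\le k}(T,g_1,\dots,g_p)(Y_i),\qquad \hat U=\big(k^{-1/2}(S_k+\zeta Z),F_1,\dots,F_p\big).$$

By (E1), $J(x)\ge I(U;\hat U)$. Since $l/k\to1/M$ and $\zeta^2/k\to0$,

$$E|U-\hat U|^2\le(\operatorname{tr}\Sigma+4p)/M+o(1).\tag{6}$$

*Step 2: the entropy of $U$.* Take any sequence $x\to\infty$ with $n\in\mathcal B$. Since $\mathcal E_q$ is finite-dimensional, we can pass to a subsequence along which $u_j$, $s_j$ and $h_j$ converge. By tightness we may also assume that

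$$k^{-1/2}\sum_{l<i\le k}\big(T,(h_j)_j,(w_j)_j\big)(Y_i)\Rightarrow\big(N_0,(N_j)_j,(W_j)_j\big),$$

jointly with $(U,\hat U)\Rightarrow(U_\infty,\hat U_\infty)$.

The vector $(N_0,N_1,\dots,N_p)$ is normal with covariance $(1-1/M)\operatorname{diag}(\Sigma,I_p)$. The vector $(W_j)$ need not be normal, but by Lemma 3 it is independent of $(N_0,\dots,N_p)$. Thus

$$U_\infty=\big(N_0,(u_j'N_0+s_jN_j)_j\big)+\big(0,(W_j)_j\big)$$

is a sum of two independent square-integrable vectors. The first is normal, and its covariance has determinant at least $2^{-b-p}q^{-2p}\det\Sigma$. By (E3), $H(U_\infty)$ is bounded below by a constant that depends only on $p,q,\Sigma$.

By Fatou's lemma the bound (6) passes to the limit. So (E1) and (E2) give, along the subsequence,

$$\liminf J(x)\ge I(U_\infty;\hat U_\infty)\ge\tfrac12(b+p)\log M-K_1,$$

where $K_1$ depends only on $p,q,\Sigma$. The sequence was arbitrary, so (5) holds for large $x$ with $n\in\mathcal B$. For $n\notin\mathcal B$, use the same argument with only the first $b$ coordinates of $U$ and $\hat U$.

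*Step 3: summation over scales.* Let $\Phi(x)=H(S_{k(x)}+\zeta(x)Z)$. This function is locally bounded. Comparison with the normal law of the same covariance gives $\Phi(x)\le\frac b2\log x+O(1)$.

Since $\zeta(x/M)=M^\beta\zeta(x)$, (E3) and (5) show that for $x$ beyond some $x_0$,

$$\Phi(x)-\Phi(x/M)\ \ge\ J(x)-b\beta\log M\ \ge\ \Big(\frac b2-b\beta+\frac p2\,1_{\mathcal B}(\lfloor x\rfloor)\Big)\log M-K .$$

Integrate against $dx/x$ over $[x_0,y]$. The left side gives

$$\int_{y/M}^y\Phi(x)\,\frac{dx}x+O(1)\le\frac b2\log M\,\log y+O(1).$$

Divide by $\log M\log y$ and let $y\to\infty$. The upper logarithmic density $\bar d$ of $\mathcal B$ then satisfies

$$\frac p2\,\bar d\le b\beta+\frac K{\log M}.$$

Neither $\mathcal B$ nor $K$ depends on $M$, so we may let $M\to\infty$. $\square$

**Proof of Theorem 1.** Let $p=\lfloor2b\beta\rfloor+1$ and $\delta=1-2b\beta/p>0$. By Proposition 3 there are integers $n_1<n_2<\cdots$ such that

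$$\sum_{n\le x,\ n\notin\mathcal B(p,q)}\frac1n\ge\Big(\delta-\frac1q\Big)\log x\qquad\text{for all }x\ge n_q .$$

Put $q_n=q$ for $n_q\le n<n_{q+1}$, and $q_n=1$ for $n<n_1$. Let $\mathcal N=\{n:n\notin\mathcal B(p,q_n)\}$. The sets $\mathcal B(p,q)$ increase with $q$. So when $n_q\le x<n_{q+1}$, every $n$ in the sum above belongs to $\mathcal N$. Hence $\mathcal N$ has lower logarithmic density at least $\delta$.

For $n\in\mathcal N$, the form $\varepsilon_{n,q_n}^2$ on $\mathcal E_{q_n}$ has at most $p-1$ eigenvalues that are at least $q_n^{-2}$. Let $v_{n,1},\dots,v_{n,p-1}$ be corresponding orthonormal eigenvectors, padded with zeros if there are fewer. For $h\perp\mathcal L$ the triangle inequality gives

$$\varepsilon_{n,q_n}(h)\le\operatorname{dist}(h,\mathcal E_{q_n})+\frac{\|h\|}{q_n}+\sum_{j<p}|\langle h,v_{n,j}\rangle| .\tag{7}$$

In case (i) we have $p=1$, so the right side of (7) tends to zero. Proposition 2 completes the proof.

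In general, pass to an infinite subset of $\mathcal N$ along which each $v_{n,j}$ converges weakly to some $v_j$. Let $\mathcal H$ be spanned by $\mathcal L$ and $v_1,\dots,v_{p-1}$. The right side of (7) tends to zero for every $h\perp\mathcal H$, and Proposition 2 gives (ii). $\square$

**Proof of Proposition 1.** Let $q_j=2^{j!}$ and $\rho_j=\sum_{i>j}2^{-i!}$, so that $\log q_j=o(\log(1/\rho_j))$. Since $\alpha-\rho_j$ is a multiple of $1/q_j$,

$$\operatorname{dist}(v\alpha,\mathbb Z)\ge|v|\rho_j\qquad\text{for integers }|v|\le1/(2q_j\rho_j).\tag{8}$$

Fix $2/(1+2\beta)<a_1<a_2<2$, and consider $n\in[\rho_j^{-a_1},\rho_j^{-a_2}]$ with $j\to\infty$. Let $v$ be the number of $Y_i$ equal to $\alpha$. Among the integers within $\sqrt m\log m$ of $mP_0\{\alpha\}$, let $\hat v$ minimize $\operatorname{dist}(mR_n-\hat v\alpha,\mathbb Z)$.

With probability tending to one, $v$ is one of these integers. Because $a_2<2$, (8) then applies to $\hat v-v$, and

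$$|\hat v-v|\le2m^{-\beta}|\xi|/\rho_j=O_P(m^{1/a_1-\beta})=o_P(\sqrt m).$$

So $R_n$ determines all three counts to within $o_P(\sqrt m)$, and hence determines $\mathbb G_mh$ to within $o_P(1)$. By contiguity this remains true under $P_{n,h}$.

For $0\ne h\perp\mathcal L$, the laws $\mu_{n,h}$ and $\mu_{n,0}$ therefore stay apart on these intervals. A set along which $\mathcal L$ accounts for the report must miss all but finitely many of the intervals, so its lower logarithmic density is at most $a_1/a_2$. Let $a_1\downarrow2/(1+2\beta)$ and $a_2\uparrow2$. $\square$

### §5.2 Proofs of Results in Section 3.

We use the convolution theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.2). Consider experiments indexed by a linear space with Hilbertian norm $\|\cdot\|_*$. Suppose their log likelihood ratios are $\Delta_{n,h}-\frac12\|h\|_*^2$, where $\Delta_{n,\cdot}$ converges in finite-dimensional distributions to the isonormal process. Suppose the rescaled increments of a Banach-valued parameter converge to $\dot\kappa h$, with $\dot\kappa$ continuous and linear. Then the limit of any regular estimator is a sum $G+W$ of independent tight elements. For each continuous linear functional $\ell$, the variable $\ell(G)$ is centered normal, with variance the squared norm of $\ell\circ\dot\kappa$.

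**Proof of Theorem 2.** Take $\mathcal H$ and $\mathcal N$ from Theorem 1(ii), and write $\Pi=\Pi_{\mathcal H}$. For $n\in\mathcal N$ consider an auxiliary experiment indexed by $h$. In it the $X_i$ are i.i.d. $P_{n,h}$, the $Y_i$ are i.i.d. $P_{n,\Pi h}$, and both samples are observed in full, together with $\xi$ and the randomization. By (1), its log likelihood ratio is

$$\mathbb X_nh+\lambda^{-1/2}\mathbb G_m\Pi h-\tfrac12\|h\|_*^2+o_P(1),\qquad\|h\|_*^2=\|h\|^2+\lambda^{-1}\|\Pi h\|^2 .$$

By Theorem 1, the laws of $(X_1,\dots,X_n,R_n)$ in the original and auxiliary experiments differ by $o(1)$ in total variation. A regular estimator in the original experiment is thus a regular estimator of $P_{n,h}$ in the auxiliary one, with the same limit.

Apply the quoted theorem with $(\dot\kappa h)(C)=\langle f_C,h\rangle$. With respect to $\|\cdot\|_*$, the squared norm of $h\mapsto\langle f,h\rangle$ is

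$$\langle(I+\lambda^{-1}\Pi)^{-1}f,f\rangle=\|f\|^2-\frac{\|\Pi f\|^2}{1+\lambda}.$$

This identifies the covariance as $\Gamma_{\mathcal H}$. $\square$

**Proof of Corollary 1.** Assume the hypotheses in (a). Theorem 3 and Corollary 2 of Sheehy (1988) state that, with $\bar T_m$ in place of $R_n$,

$$\sqrt n(\hat Q_n-P_0)(C)=\mathbb X_n\Big(f_C-\frac{\Pi_{\mathcal L}f_C}{1+\lambda}\Big)+\frac{\sqrt\lambda}{1+\lambda}\,\mathbb G_m\Pi_{\mathcal L}f_C+o_P(1)\tag{9}$$

uniformly in $C$, and that this process converges weakly to $\mathbb Z_{\mathcal L}$.

Almost surely, $\theta\mapsto\log\int e^{\theta'T}d\mathbb P_n$ converges with its derivatives, uniformly near $0$. The limiting Hessian at $0$ is the nonsingular matrix $\Sigma$. So for large $n$, the exponential tilt $Q_n(a)$ is Lipschitz in total variation on a fixed ball about $E_{P_0}T$, with a fixed constant. Replacing $\bar T_m$ by $R_n$ thus changes the estimator by $O_P(m^{-\gamma})$, and (9) still holds.

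By Le Cam's third lemma, the limit under $P_{n,h}$ is shifted by $\langle f_C,h\rangle$. Hence $\hat Q_n$ is regular with limit $\mathbb Z_{\mathcal L}$, for every $\gamma>1/2$. If (b) holds, it is efficient by Theorem 2. If (b) fails, Theorem 3(iii) with $r=1$ and $\mathcal H=\mathcal L$ gives a law at which it is not. $\square$

### §5.3 Proofs of Results in Section 4.

**Proof of Theorem 3.** Let $v\in\mathbb Z^r$ and $z\in\mathbb Z^b$ count the occurrences of the $\alpha_j$ and the $e_i$ in the second sample, so that $m\bar T_m=Av+z$. For $L\ge1$ consider the mutually dual lattices of covolume one

$$\Lambda_L=\{(\tilde v/L,\ L^{r/b}(A\tilde v+\tilde z)):\tilde v\in\mathbb Z^r,\ \tilde z\in\mathbb Z^b\},$$

$$\Lambda_L^*=\{(L(y-A'w),\ L^{-r/b}w):y\in\mathbb Z^r,\ w\in\mathbb Z^b\}.$$

By (3), the nonzero vectors of $\Lambda_L$ have length at least $\min(1,c)$. By Mahler's compactness theorem (Cassels, 1959, Chapter V), $\Lambda_L$ therefore has a basis matrix that is bounded, together with its inverse, uniformly in $L$. The same then holds for $\Lambda_L^*$.

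*(i)* Let $g\in\mathcal L$ and $h\perp\mathcal L$. Let $(v^*,z^*)$ have entries $mn^{-1/2}P_0\{x\}h(x)$, as $x$ runs over the $\alpha_j$ and the $e_i$. Since $h\perp\mathcal L$, we have $Av^*+z^*=0$.

Because $\gamma<\gamma_r$, we can choose $L\ge1$ with $L=o(\sqrt m)$ and $L^{-r/b}=o(m^{1-\gamma})$. Some point of $\Lambda_L$ lies within a bounded distance of $(v^*/L,0)$. It gives an integer vector with

$$(\tilde v,\tilde z)=(v^*,z^*)+o(\sqrt m),\qquad A\tilde v+\tilde z=o(m^{1-\gamma}).$$

The multinomial local limit theorem is uniform when the cell probabilities stay away from zero. It shows that the law of $(v,z)$ under $P_{n,g+h}$ and that of $(v+\tilde v,z+\tilde z)$ under $P_{n,g}$ differ by $o(1)$ in total variation.

This translation of the counts has the same effect on $R_n$ as translating $\xi$ by $o(1)$. Since $\xi$ has a density, $\|\mu_{n,g+h}-\mu_{n,g}\|_{TV}\to0$.

*(ii)* Among the integer vectors within $\sqrt m\log m$ of $(m\mathbb P_n\{\alpha_j\})_j$, let $\hat v$ minimize $\operatorname{dist}(mR_n-A\hat v,\mathbb Z^b)$. With probability tending to one $v$ is among them, and then

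$$\operatorname{dist}(A(\hat v-v),\mathbb Z^b)\le2m^{1-\gamma}|\xi| .$$

If $\hat v\ne v$, the left side is at least $c(2\sqrt m\log m)^{-r/b}$, which is of larger order than $m^{1-\gamma}$. So $\hat v=v$ with probability tending to one. Rounding $mR_n-A\hat v$ then recovers $z$.

*(iii)* Choose an orthonormal basis $h_1,\dots,h_{b+r}$ of $L_2^0$ with $h_1\perp\mathcal H$. The function $h_1$ is orthogonal to all affine functions, and $0,e_1,\dots,e_b$ are affinely independent. So $h_1(\alpha_j)\ne0$ for some $j$.

Let $L=\delta\sqrt m$. To a vector of the bounded basis of $\Lambda_L^*$, with integer coordinates $(y,w)$, associate the vector $\tau=2\pi m^{1-\gamma}w$ and the function

$$\varphi(\alpha_j)=2\pi\sqrt m\,(A'w-y)_j,\qquad\varphi(0)=\varphi(e_i)=0 .$$

Since $\gamma\ge\gamma_r$, we have $|\tau|=O(\delta^{r/b})$. Fix $\delta$ so small that $|Ee^{i\tau'\xi}|\ge\frac12$.

The function $\varphi$ is bounded uniformly in $n$. Also $\langle\varphi,h_1\rangle$ is a fixed nonzero linear functional of the lattice vector. As the inverse basis matrices are bounded, we can choose the basis vector for each $n$ so that $|\langle\varphi,h_1\rangle|$ stays away from zero. Put

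$$\omega_j=\lambda^{-1/2}\langle\varphi,h_j\rangle,\qquad\kappa=e^{-\operatorname{Var}_{P_0}\varphi/2}\,Ee^{i\tau'\xi}.$$

These depend on $n$, but $|\omega|$ is bounded, and $|\omega_1|$ and $|\kappa|$ stay away from zero.

Let $\mathbb P_m^Y$ be the empirical measure of the second sample. The statistic $\Theta_n=2\pi m\,w'R_n-\sqrt m\int\varphi\,d\mathbb P_n$ satisfies

$$\Theta_n\equiv\sqrt m\int\varphi\,d(\mathbb P_m^Y-\mathbb P_n)+\tau'\xi\pmod{2\pi}.$$

Fix any $h\in L_2^0$, and let $D_n$ have coordinates $\sqrt n\int h_j\,d(\mathbb P_n-P_{n,h})$. Work under $P_{n,h}$, along a subsequence on which $\varphi$ and $\tau$ converge. Then

$$(D_n,e^{i\Theta_n})\Rightarrow(N,e^{-i\omega'N+i\Theta}),$$

where $N$ is standard normal, $\Theta$ is independent of $N$, and $Ee^{i\Theta}=\kappa$. It follows that, along the whole sequence and for each $t\in\mathbb R^{b+r}$,

$$E\big[e^{it'D_n}\operatorname{Re}(e^{i\Theta_n}/\kappa)\big]=e^{-|t|^2/2-|\omega|^2/2}\cosh(\omega't)+o(1).\tag{10}$$

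Let $\chi(t)=t_1^2\exp(-\sum_{j\ge2}t_j^2)$, and define $s_\omega$ by

$$\int e^{it'x}s_\omega(x)\,dx=\frac{e^{|\omega|^2/2}\chi(t)}{\cosh(\omega't)} .$$

The right sides are real and even, and vanish at $0$. By the bounds on $\omega$, they form a bounded set of Schwartz functions. So the $s_\omega$ are real, have integral zero, and are dominated by a fixed multiple of the Cauchy density $p_0$ with characteristic function $e^{-|t|}$. For a small fixed $\eta>0$, therefore,

$$p_0+\eta\operatorname{Re}(e^{i\Theta_n}/\kappa)\,s_\omega$$

is a probability density. Given the data, draw $V_n$ from it, and set

$$\nu_n(C)=\mathbb P_n(C)+n^{-1/2}\sum_jV_{nj}\langle1_C,h_j\rangle .$$

The signed measure $\sqrt n(\nu_n-P_{n,h})$ has total mass zero, and its integrals against the $h_j$ form the vector $D_n+V_n$. By (10), the characteristic function of this vector tends to

$$e^{-|t|^2/2}\big(e^{-|t|}+\eta\chi(t)\big),$$

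whatever $h$ is. Thus $\nu_n$ is regular.

Since $h_1\perp\mathcal H$, (2) would make $N(0,1)$ a convolution factor of the first coordinate of the limit. This would require $e^{-|t_1|}+\eta t_1^2\le1$ for all $t_1$, which is false. $\square$

## §6 Technicalities.

In this section $1\le k\le m$ are arbitrary integers, $\theta=k/m$, and $\mathcal F_k$ is the $\sigma$-field generated by the pairs $(Y_i,Z_i)$, $i\le k$.

Parts (a) and (b) of the first lemma are the known variance drop for sums (Dembo, Kagan and Shepp, 2001; Artstein et al., 2004). The treatment of the higher-order terms in (c) is close to Lemma 5.1 of Johnson (2019).

**Lemma 1.** *Let $\Psi$ be a symmetric function of the pairs $(Y_i,Z_i)$, $i\le m$, possibly complex, with $\|\Psi\|_2\le1$.*

(a) *$\|E[\Psi\mid\mathcal F_k]-E\Psi\|_2\le\sqrt\theta$.*

(b) *$\varepsilon(h;k,\sigma)$ is nonincreasing in $k$ and in $\sigma$.*

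(c) *Suppose $\Psi$ is a real mean-zero function of $S_m^\sigma$, and put $g(y)=\sqrt m\,E[\Psi\mid Y_1=y]$. Then $\|g\|\le1$, and $\langle g,h\rangle=E[\Psi\,\mathbb G_mh]$ for all $h\in L_2^0$. For each $\rho\in(0,1]$ there is a function $F$ of $S_k^{\rho\sigma}$ with $E(F-\mathbb G_kg)^2\le\theta+\rho^2$.*

**Proof.** Take the Hoeffding decomposition of $\Psi$. Conditioning on $\mathcal F_k$ keeps its components orthogonal, and multiplies the squared norm of the component of order $j$ by $\binom kj/\binom mj\le\theta^j$. This proves (a).

For (b), let $\Psi=E[\mathbb G_mh\mid S_m^\sigma]$. Then $E[\Psi\mid\mathcal F_k]$ is a function of $S_k^\sigma$. By symmetry and (a),

$$\|\Psi\|_2^2=E[\Psi\,\mathbb G_mh]=\theta^{-1/2}E\big[E[\Psi\mid\mathcal F_k]\,\mathbb G_kh\big]\le\|\Psi\|_2\,\varepsilon(h;k,\sigma).$$

This is the monotonicity in $k$. Increasing $\sigma$ amounts to adding independent noise, which cannot increase the norm of a conditional expectation.

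For (c), the first-order component of $\Psi$ is $m^{-1/2}\sum_{i\le m}\tilde g(Y_i,Z_i)$, where $\|\tilde g\|_2\le1$ and $g(y)=E\tilde g(y,Z)$. The first two assertions follow. Moreover,

$$\theta^{-1/2}E[\Psi\mid\mathcal F_k]=k^{-1/2}\sum_{i\le k}\tilde g(Y_i,Z_i)+\Delta,$$

where $\Delta$ has only components of order at least two and $\|\Delta\|_2^2\le\theta$. The left side is a function of $S_k^\sigma$.

Write $Z_i=\rho Z_i^{(1)}+\sqrt{1-\rho^2}\,Z_i^{(2)}$ with independent standard normal vectors, and integrate out the $Z_i^{(2)}$. The left side becomes a function $F$ of $S_k+\rho\sigma\sum_{i\le k} Z_i^{(1)}$. The Hermite component of degree $j$ of $\tilde g(y,\cdot)$ is multiplied by $\rho^j$, so $\tilde g$ becomes $g$ plus a mean-zero term of norm at most $\rho$. The remainder $\Delta$ stays of order at least two, and its norm does not increase. The two errors are orthogonal, which gives the bound. $\square$

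The next proof uses a differential equation for a characteristic function, as in Tikhomirov's (1980) version of Stein's method.

**Lemma 2.** *Let $g,h\in L_2^0$ be orthogonal. There is a function $\psi$, depending only on $g,h$ and $P_0$, with $\psi(\theta)\to0$ as $\theta\to0$, such that*

$$\Big|E\,f(S_m^\sigma)\,e^{i\mathbb G_mg}\big(e^{i\mathbb G_mh}-e^{-\|h\|^2/2}\big)\Big|\le(1+\|g+h\|)\,\varepsilon(h;k,\sigma)+\psi(k/m)$$

*for all $k\le m$, all $\sigma>0$ and all Borel $f$ with $|f|\le1$.*

**Proof.** Put $K=1+\|g+h\|$. For $t\in[0,1]$ let

$$\Psi=f(S_m^\sigma)e^{i\mathbb G_m(g+th)},\qquad\phi(t)=E\Psi,\qquad U=\mathbb G_k(g+th),\qquad V=\mathbb G_kh .$$

By symmetry, $\phi'(t)=i\theta^{-1/2}E[V\Psi]$. Let $\Psi^-=\Psi e^{-i\sqrt\theta\,U}$, so that the exponent of $\Psi^-$ involves only $Y_{k+1},\dots,Y_m$. Then $E[\Psi^-\mid\mathcal F_k]$ is a function of $S_k^\sigma$.

By Lemma 1(a) and the bound $\|\Psi-\Psi^-\|_2\le\sqrt\theta\,\|g+h\|$, this function lies within $K\sqrt\theta$ of the constant $\phi(t)$ in $L_2$. Since $EV=0$,

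$$\theta^{-1/2}|E[V\Psi^-]|\le K\,\varepsilon(h;k,\sigma).$$

Next, by Taylor's formula and $E[UV]=t\|h\|^2$,

$$\big|\theta^{-1/2}E[V(\Psi-\Psi^-)]-iE[UV\Psi]\big|\le E\big[|UV|\min(2,\sqrt\theta\,|U|)\big],$$

$$\big|E[UV\Psi]-t\|h\|^2\phi(t)\big|\le E\big[|UV|\,\big|E[\Psi\mid\mathcal F_k]-\phi(t)\big|\big].$$

Both right sides have the form $E[|UV|B]$, with $0\le B\le2$ and $\|B\|_2\le K\sqrt\theta$.

The sequences $(\mathbb G_kg)^2$ and $(\mathbb G_kh)^2$ converge in law to limits with the same means, so they are uniformly integrable. Hence $UV$ is uniformly integrable over $k$ and $t$. The sum of the two right sides is therefore bounded by a function $\psi(\theta)$ of the required kind. We have shown that

$$|\phi'(t)+t\|h\|^2\phi(t)|\le K\,\varepsilon(h;k,\sigma)+\psi(\theta).$$

Multiply by $e^{(t^2-1)\|h\|^2/2}\le1$ and integrate over $[0,1]$. $\square$

**Lemma 3.** *Let $v_n,w_n\in L_2^0$, where $v_n$ converges in norm, $w_n$ is bounded in norm, and $\langle v_n,w_n\rangle=0$. Let $k=k_n\to\infty$. Let $V_n$ and $W_n$ be the sums of $k^{-1/2}v_n(Y_i)$ and $k^{-1/2}w_n(Y_i)$ over the same set of at most $k$ indices. Then*

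$$Ee^{i(V_n+W_n)}-Ee^{iV_n}\,Ee^{iW_n}\to0 .$$

**Proof.** Put $\tilde v_n=\sqrt k\,(e^{iv_n/\sqrt k}-1)$ and $\tilde w_n=\sqrt k\,(e^{iw_n/\sqrt k}-1)$. Since $|z_1^j-z_2^j|\le j|z_1-z_2|$ on the unit disc, the difference in question is at most

$$|E\tilde v_n\tilde w_n-E\tilde v_n\,E\tilde w_n|$$

in modulus.

Norm convergence of $v_n$ gives $\tilde v_n-iv_n\to0$ in $L_2$. The sequence $\tilde w_n-iw_n$ is bounded in $L_2$ and has $L_1$ norm at most $\|w_n\|^2/(2\sqrt k)$. It therefore tends to zero weakly in $L_2$. Hence $E\tilde v_n\tilde w_n=-\langle v_n,w_n\rangle+o(1)\to0$, and also $E\tilde v_n\,E\tilde w_n\to0$. $\square$
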